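\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,enumitem,natbib}

\newtheorem{condition}{Condition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\PN}{\mathbb{P}_N}
\newcommand{\Xo}{X^{\circ}}
\newcommand{\pf}[1]{\par\medskip\noindent\textbf{Proof of #1.}}
\newcommand{\step}[1]{\par\smallskip\noindent\textit{#1.}}
\newcommand{\eop}{\hfill$\square$\par}

\title{A Short Proof of Efficiency and Multiple Robustness for Nonresponse Data Under Informative Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Survey estimates must be corrected both for unequal inclusion probabilities and for nonresponse. Morikawa, Beppu and Aida proposed a two-step empirical likelihood estimator for this purpose and argued that it is multiply robust and semiparametrically efficient. We give a short proof of both properties, with and without external summary statistics. It rests on one deterministic inequality between empirical likelihood weights and regression weights. This inequality covers both steps in all three data settings, so no Lagrange multiplier is expanded. The original proof asserts that the parameter values inserted in the constraints are consistent. We show that this assertion, and with it the theorem, can fail under the original rule for choosing those values, and that a standard choice restores both.
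\end{abstract}

\section{Introduction}

Much of what is known about large populations comes from surveys, and few surveys are complete. Units are drawn with unequal probabilities, and some of those drawn do not answer. Inverse probability weighting \citep{HT52,Binder83} deals with the first problem. It does so even when the design is informative, that is, when the weights are related to the outcome given the analyst's covariates \citep{Pf93}.

The second problem calls for a model, and the model may be wrong. Doubly robust estimators need only one of a response model and an outcome regression to be right \citep{RRZ94,KH14}. \citet{HW13}, \citet{Han14} and \citet{CY14} allowed several candidate models by calibrating the weights of the respondents on all of them. \citet{CH17} carried this multiple robustness over to surveys.

As for efficiency, \citet{MTK22} found the semiparametric bound under informative Poisson sampling by viewing the weight as random. \citet{MBA23}, hereafter MBA, extended the bound to nonresponse in their Theorem~1. Their main result, Theorem~3, states that an estimator built from the product of two sets of empirical likelihood weights is multiply robust and attains this bound. Their Theorem~4 adds external summary statistics, following \citet{Zhang20} and \citet{Hu22}. The proofs, modelled on \citet{QL94} and \citet{Han14}, pass to the dual problems and expand the Lagrange multipliers jointly with the fitted parameters. Each of three data settings has its own expansion, and the last involves the inverse of a three-by-three block matrix.

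This study proves these three theorems by working with the weights themselves. In every setting, both steps minimize the same convex function over an affine space. Lemma~\ref{l1} shows that the minimizer is close to the point of that space nearest the origin. Each step therefore adds one regression term to the estimating function, and these are the two augmentation terms of the efficient score.

The asymptotic equivalence of calibration and regression estimators is classical \citep{DS92,CS99}, and a least-squares tilt also serves to approximate the likelihood ratio in \citet{Nam26}. Lemma~\ref{l1} is an elementary relative of the Newton-step bounds for self-concordant functions \citep{NN94}, which \citet{Owen13} applied to computing empirical likelihood. Rescaling by the correct response model is due to \citet{HW13}, and our argument for consistency under a correct regression model is the usual one, found in \citet{CY14} and MBA. Our contribution is the reduction of both steps and all three settings to one inequality.

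One point in MBA's statement needs repair. Their constraints involve preliminary values of the target parameter, which their proof asserts to be consistent. We prove their theorems for all root-$N$ consistent preliminary values, and somewhat more generally. MBA's rule for choosing these values does not make them consistent. Under that rule, one of the three claims in their Theorem~3 is true and two are false (Proposition~\ref{p1}).

\section{Basic Setup}
\subsection{Notation}

Let $(X_i,Y_i,Z_i,W_i,\delta_i,R_i)$, $i=1,\dots,N$, be independent and identically distributed. Here $Y$ is the outcome, $X$ and $Z$ are covariates, $W\ge1$ is the sampling weight, and $\delta$ and $R$ indicate sampling and response. Put $T=(X,Z,W)$. The target $\theta^*$ is the unique solution of $E\{U_\theta(X,Y)\}=0$, where $U_\theta$ has the dimension of $\theta$. Write $U=U_{\theta^*}$ and $A=E(\partial U_{\theta^*}/\partial\theta^\top)$.

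We observe $T$ and $R$ when $\delta=1$, and $Y$ when $\delta R=1$. The first $n$ units are the sampled ones, and the first $m$ of these respond. For an unsampled unit we observe only $\Xo$. In Setting~1, $\Xo=X$. In Settings~2 and~3, $\Xo$ is a constant, so only the number of such units is known. Setting~3 also provides an external summary statistic.

\begin{condition}\label{c1}
$P(\delta=1\mid T,Y)=1/W$ and $P(R=1\mid T,Y,\delta)=\pi(T)>0$.
\end{condition}

The second equality follows from MBA's Conditions~1 and~2. The design may or may not be informative.

We write $\PN$ for the average over $i=1,\dots,N$, and $|\cdot|$ for the Euclidean norm in fixed dimension. For $a\in\mathbb R^N$, let $\|a\|^2=\sum_i a_i^2$ and $\|a\|_\infty=\max_i|a_i|$.

\subsection{An estimating function under nonresponse and informative sampling}

Let $g=E(U\mid T)$ and $C=E\{(W-1)U\mid\Xo\}/E(W-1\mid\Xo)$, with $0/0=0$. Define
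\[
f=\frac{\delta RWU}{\pi},\qquad
S=f+\delta W\Bigl(1-\frac R\pi\Bigr)g+(1-\delta W)C .
\]
Throughout, $A$ is nonsingular, $0<E(W-1)<\infty$, $E(W|U|)<\infty$ and $E|S|^2<\infty$. Also, $U_\theta$ is smooth in the sense of Appendix~\ref{sA}.

Condition~\ref{c1} gives $E(U\mid T,\delta,R)=g$ and $E\{(1-\delta W)^2\mid T,Y\}=W-1$. Hence
\begin{gather}
E(S\mid T,\delta,R)=\delta Wg+(1-\delta W)C,\qquad
E(S\mid T,Y,\delta)=\delta WU+(1-\delta W)C,\label{e1}\\
E\bigl[\{\delta WU+(1-\delta W)C\}(1-\delta W)\mid\Xo\bigr]
=E\{(W-1)(C-U)\mid\Xo\}=0.\label{e2}
\end{gather}
It follows that $E(S\mid T,Y)=U$, and that for all square-integrable functions of the forms shown,
\begin{equation}\label{e3}
S\perp\delta(R-\pi)k(T),\qquad S\perp(1-\delta W)k(\Xo),
\end{equation}
where $\perp$ denotes orthogonality in $L_2$.

\section{Semiparametric Efficiency Bounds}
\subsection{Settings 1 and 2}

The law of $(T,Y)$ is unrestricted. The response probability may be known, parametric or unrestricted.

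\begin{theorem}\label{t1}
Under Condition~\ref{c1}, the efficient influence function for $\theta$ in Settings~1 and~2 is $\varphi=-A^{-1}S$, and the efficiency bound is $E(\varphi\varphi^\top)$.
\end{theorem}

This is MBA's Theorem~1, up to normalization. They write the bound as the inverse variance of the efficient score, which for that purpose should be scaled as $-A^\top\{E(SS^\top)\}^{-1}S$.

\subsection{Setting 3}

Let $\tau^*$ solve $E\{D_\tau(X,Z)\}=0$, where $D_\tau$ has the dimension of $\tau$. An external study of size $N_1$ reports $\tilde\tau$ and $\tilde\Sigma_1$.

\begin{condition}\label{c2}
The external study is independent of the survey, $N_1/N\to\rho\in(0,\infty)$, $N_1^{1/2}(\tilde\tau-\tau^*)$ converges weakly to $\mathcal N(0,\Sigma_1)$, and $\tilde\Sigma_1\to\Sigma_1$ in probability.
\end{condition}

Put $\Gamma=E(\partial D_{\tau^*}/\partial\tau^\top)$, $\Sigma=\Sigma_1/\rho$, and
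\[
\eta_\tau=-\Gamma^{-1}\Bigl[\delta WD_\tau+(1-\delta W)\frac{E\{(W-1)D_{\tau^*}\}}{E(W-1)}\Bigr],
\qquad \eta=\eta_{\tau^*},\qquad \Omega=E(\eta\eta^\top).
\]
Theorem~\ref{t1}, with $D_\tau$ in place of $U_\theta$, identifies $\eta$ as the efficient influence function for $\tau$ in Setting~2. With $\varphi$ as in Setting~2, the bound in MBA's \S3.2 is
\begin{equation}\label{e4}
E(\varphi\varphi^\top)-M(\Omega+\Sigma)M^\top,\qquad M=E(\varphi\eta^\top)(\Omega+\Sigma)^{-1}.
\end{equation}
\citet[Theorem~2]{Hu22} show, under a regularity condition on $\tilde\tau$, that no data-fused regular and asymptotically linear estimator has a smaller asymptotic variance. We use their result only to call \eqref{e4} a bound.

\section{Adaptive Estimator}

Consider working models $\pi^{[j]}(T)>0$, $g^{[k]}(T)$ and $C^{[l]}(X)$, for $j\le J$, $k\le K$ and $l\le L$. Each model of the last two kinds is evaluated at a preliminary value of $\theta$, which we count among its own parameters. Let $\xi$ collect the parameters of all the models, and let its estimator $\hat\xi$ have limit $\xi^*$. A hat on a function means evaluation at $\hat\xi$; otherwise it is evaluated at $\xi^*$ unless we say that $\xi$ varies.

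A model is \emph{correct} if at $\xi^*$ it equals $\pi$, $g$ or $C$, respectively. A correct model, when there is one, is numbered first. The regularity conditions (A1)--(A5) are listed and compared with MBA's in Appendix~\ref{sA}.

\subsection{Empirical likelihood in Settings 1 and 2}

Let $u$ stack $1$, the $\pi^{[j]}$ and the $Wg^{[k]}$. The first-step weights solve
\begin{equation}\label{e5}
\max\sum_{i=1}^m\log p_i\quad\text{subject to}\quad
\sum_{i=1}^m p_i\hat u_i=n^{-1}\sum_{i=1}^n\hat u_i .
\end{equation}
In Setting~1, let $c$ stack the $C^{[l]}$. The second-step weights solve
\begin{equation}\label{e6}
\max\sum_{i=1}^N\log q_i\quad\text{subject to}\quad
\sum_{i=1}^Nq_i=1,\quad \sum_{i=1}^Nq_i(1-\delta_iW_i)\hat c_i=0 .
\end{equation}
The estimator $\hat\theta$ is the root, taken to be unique as in MBA, of
\[
\Psi(\theta)=n\sum_{i=1}^m q_ip_iW_iU_\theta(X_i,Y_i).
\]

In Setting~2, MBA instead maximize
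\begin{equation}\label{e7}
\sum_{i=1}^n\log p_i'+(N-n)\log(1-V)\quad\text{subject to}\quad
\sum_{i=1}^np_i'=1,\quad\sum_{i=1}^np_i'/W_i=V,
\end{equation}
and solve $\sum_{i\le m}p_i'p_iU_\theta(X_i,Y_i)=0$. This is the same estimator with $c=1$. To see it, put $q_i=p_i'/W_i$ for $i\le n$ and $q_i=(1-V)/(N-n)$ for $i>n$. Up to an additive constant, \eqref{e7} becomes \eqref{e6} with equal weights on the unsampled units. By symmetry and strict concavity, the solution of \eqref{e6} has that form anyway.

\begin{theorem}\label{t2}
In Settings~1 and~2, assume Condition~\ref{c1} and {\rm(A1)--(A4)}.
\begin{enumerate}[label={\rm(\roman*)}]
\item If any one of the $J+K$ response and regression models is correct, then $\hat\theta$ is consistent.
\item If a response model, a regression model and, in Setting~1, a model for $C$ are correct, then $\hat\theta-\theta^*=\PN\varphi+o_p(N^{-1/2})$. Thus $\hat\theta$ attains the bound of Theorem~\ref{t1}.
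\end{enumerate}
\end{theorem}

With root-$N$ consistent preliminary values, this is MBA's Theorem~3. The proof rests on the following inequality for the function
\[
\Phi(a)=\sum_{i=1}^N\{a_i-\log(1+a_i)\},\qquad a\in(-1,\infty)^N .
\]

\begin{lemma}\label{l1}
Let $\mathcal A$ be an affine subspace of $\mathbb R^N$, and let $r$ be its point of least norm. If $\varepsilon=\|r\|\,\|r\|_\infty\le1/6$, then $\Phi$ has a unique minimizer $a$ on $\mathcal A\cap(-1,\infty)^N$, and $\|a-r\|\le9\varepsilon$.
\end{lemma}

\subsection{Empirical likelihood in Setting 3}

MBA add the constraint $\sum_{i\le n}p_i'D_\tau(X_i,Z_i)=0$ to \eqref{e7}, subtract $N_1(\tau-\tilde\tau)^\top\tilde\Sigma_1^{-1}(\tau-\tilde\tau)/2$ from the objective, and maximize over $\tau$ as well. The rest is as in Setting~2. The next result is their Theorem~4, again for suitable preliminary values.

\begin{theorem}\label{t3}
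In Setting~3, assume Conditions~\ref{c1} and~\ref{c2} and {\rm(A1)--(A5)}. If any one of the $J+K$ models is correct, then $\hat\theta$ is consistent. If a response model and a regression model are correct, then
\[
\hat\theta-\theta^*=\PN(\varphi-M\eta)+M(\tilde\tau-\tau^*)+o_p(N^{-1/2}),
\]
and $N^{1/2}(\hat\theta-\theta^*)$ is asymptotically normal with variance \eqref{e4}.
\end{theorem}

\subsection{Choice of the preliminary values}

Suitable values can be found without knowing which model is right. As in \citet{Han14}, give each regression model its own value, for instance the root of $\PN(\delta W\hat g^{[k]}_\theta)=0$. If that model is right for $E(U_\theta\mid T)$, the limiting equation is $E(U_\theta)=0$. For a mean, the root is the weighted average of the fitted values. In the models for $C$, use the estimator of Setting~2, which needs no such model and is root-$N$ consistent in case~(ii) of Theorem~\ref{t2}.

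MBA instead \emph{profile}: they maximize \eqref{e5} and \eqref{e6} over the preliminary value of $\theta$, and assert that the maximizers converge to $\theta^*$. However, the moment conditions behind \eqref{e6} hold for every $\theta$. So do those behind \eqref{e5} when a response model is correct. These conditions do not identify $\theta^*$.

\begin{proposition}\label{p1}
Suppose that the hypotheses of Theorem~\ref{t2} hold with all preliminary values set to $\theta^*$, and that profiled values are used instead.
\begin{enumerate}[label={\rm(\roman*)}]
\item If a response model is correct, then $\hat\theta$ is consistent.
\item If a regression model is correct but no response model is, then $\hat\theta$ can be inconsistent.
\item Even if all models are correct, $\hat\theta$ can be inefficient.
\end{enumerate}
\end{proposition}

\section{Discussion}

The efficiency proof uses only second moments and first derivatives, and it needs nothing from the fitted parameters beyond their rate. Two limitations of the original theory remain. First, when every response model is wrong, we assume, as MBA do, that the first-step multiplier converges and that the weighted terms are dominated. This is a real restriction, because empirical likelihood can behave irregularly under misspecification with unbounded constraints \citep{Sch07}. Second, the sampling is Poisson. \citet{CM26} obtain efficiency bounds for dependent, non-informative designs. Since Lemma~\ref{l1} is deterministic, it may be useful for such designs too.

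\appendix
\section*{Supplementary material}

\section{Regularity conditions}\label{sA}

A function of an observation and a parameter is \emph{dominated} if, near the limiting parameter value, it is continuous in the parameter and bounded by an integrable function. It is \emph{smooth} if it and its derivative in the parameter are dominated. It is \emph{$L_2$-smooth} if, in addition, its squared norm is dominated.

\begin{enumerate}[label=(A\arabic*)]
\item $\hat\xi-\xi^*=O_p(N^{-1/2})$.
\item $h_2=(1-\delta W)c$ is $L_2$-smooth, and $E(h_2h_2^\top)$ is nonsingular.
\item If $\pi^{[1]}$ is correct, then $\delta u$ and $h_1=\delta Ru/\pi^{[1]}$ are $L_2$-smooth, $E(h_1h_1^\top)$ is nonsingular, and $f_\theta=\delta RWU_\theta/\pi^{[1]}$ is smooth in $(\theta,\xi)$.
\item If $g^{[1]}$ is correct but no response model is, write the solution of \eqref{e5} in its Lagrange form $np_i=1/(\hat\lambda^\top\hat u_i)$, and put $\omega=\delta R/(\lambda^\top u)$. Then $\hat\lambda$ converges in probability. The functions $\omega WU_\theta$, $\omega W\partial U_\theta/\partial\theta^\top$, $\omega Wg^{[1]}$ and $\delta Wg^{[1]}$ are dominated in $(\theta,\xi,\lambda)$. At the limit, $A^\dagger=E(\omega W\partial U_{\theta^*}/\partial\theta^\top)$ is nonsingular.
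\item $\delta WD_\tau$ is $L_2$-smooth, and $\Gamma$, $\Omega$ and $\Sigma_1$ are nonsingular.
\end{enumerate}

These are the counterparts of MBA's Conditions S4--S8, with second moments in place of third moments and with no second derivatives. We have also written out the nonsingularity conditions, which MBA leave implicit when they invert matrices. The condition on $A^\dagger$ serves only to pass from $\Psi(\theta^*)\to0$, where their argument stops, to consistency. It holds automatically for a mean.

We use the following standard facts. If $\psi$ is dominated and $t_N=o_p(1)$, the law of large numbers and dominated convergence give
\begin{equation}\label{e8}
\PN\sup_{|\xi-\xi^*|\le t_N}|\psi(\xi)-\psi(\xi^*)|=o_p(1).
\end{equation}
If $\psi$ is smooth, the mean value theorem and (A1) then give
\begin{equation}\label{e9}
\PN|\hat\psi-\psi|=O_p(N^{-1/2}),\qquad
\PN\hat\psi=\PN\psi+\frac{\partial E\psi}{\partial\xi^\top}(\hat\xi-\xi^*)+o_p(N^{-1/2}).
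\end{equation}
If $\psi$ is $L_2$-smooth, \eqref{e8} also gives $\PN|\hat\psi-\psi|^2=o_p(1)$. Finally, $E|\psi|^2<\infty$ implies $\max_i|\psi_i|=o_p(N^{1/2})$, a fact basic to empirical likelihood since \citet{Owen90}.

\section{Technical proofs}

\pf{Theorem~\ref{t1}}
The efficient influence function is the gradient of $\theta$ whose coordinates lie in the closed span of the scores, and its variance is the efficiency bound \citep[\S25.3]{vdV98}. We check these two properties of $\varphi$.

Let $O$ be the observed data for one unit. Tilt the law of $(T,Y)$ by $1+ts$, where $s(T,Y)$ is bounded with mean zero. This path has score $E(s\mid O)$ and derivative $\dot\theta=-A^{-1}E(Us)$. Since $E(S\mid T,Y)=U$, we have $E\{\varphi E(s\mid O)\}=E(\varphi s)=\dot\theta$. Varying $\pi$ leaves $\theta$ fixed and gives scores $\delta(R-\pi)k(T)$, which are orthogonal to $S$ by \eqref{e3}. Thus $\varphi$ is a gradient.

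Now let $d=\delta Rd_1(T,Y)+\delta(1-R)d_2(T)+(1-\delta)d_0(\Xo)$ be square-integrable, centred and orthogonal to every $E(s\mid O)$. Then $E(d\mid T,Y)=0$, that is, $\pi d_1+(1-\pi)d_2=(1-W)d_0$. Hence $d_1$ depends only on $T$, and
\[
d=(1-\delta W)d_0+\delta(R-\pi)(d_1-d_2).
\]
The first term is $E(d\mid T,\delta)$, so both terms are square-integrable. By \eqref{e3}, $S\perp d$. Therefore $\varphi$ lies in the closed span of the scores.\eop

\pf{Lemma~\ref{l1}}
Since $\|r\|_\infty^2\le\varepsilon$, we have $\|r\|_\infty\le1/2$, so $r$ is feasible. The function $\Phi$ is strictly convex with compact sublevel sets, so $a$ exists and is unique. The vector $d=a-r$ is parallel to $\mathcal A$. It is therefore orthogonal to $r$ and to the gradient of $\Phi$ at $a$, whose entries are $a_i/(1+a_i)$. Subtracting $\sum_id_ir_i/(1+r_i)$ from both sides of $\sum_id_ia_i/(1+a_i)=\sum_id_ir_i$ gives
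\[
\sum_i\frac{d_i^2}{(1+a_i)(1+r_i)}=\sum_i\frac{d_ir_i^2}{1+r_i}.
\]
The left side is at least $\|d\|^2/\{\tfrac32(\tfrac32+\|d\|)\}$, and the right side is at most $2\varepsilon\|d\|$. Thus $\|d\|\le3\varepsilon(\tfrac32+\|d\|)\le\tfrac92\varepsilon+\tfrac12\|d\|$.\eop

\medskip
We use Lemma~\ref{l1} in the following form.

\begin{lemma}\label{l2}
Let $G=E(hh^\top)$ be finite and nonsingular, $\PN|\hat h-h|^2=o_p(1)$ and $\Delta=O_p(N^{-1/2})$. With probability tending to one, $\Phi$ has a unique minimizer $a$ subject to $\PN(a\hat h)=\Delta$, and
\[
\|a\|=O_p(1),\qquad\|a\|_\infty=o_p(1),\qquad 2\Phi(a)=N\Delta^\top G^{-1}\Delta+o_p(1).
\]
If $\psi$ is square-integrable and $\psi-Bh\perp h$, then $\PN(a\psi)=B\Delta+o_p(N^{-1/2})$.
\end{lemma}

\pf{Lemma~\ref{l2}}
By the Cauchy--Schwarz inequality, $\hat G=\PN(\hat h\hat h^\top)\to G$ and $\PN(\psi\hat h^\top)\to BG$ in probability. Also,
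\[
\max_i|\hat h_i|\le\max_i|h_i|+(N\PN|\hat h-h|^2)^{1/2}=o_p(N^{1/2}).
\]
The least-norm solution of the constraint is $r_i=\hat h_i^\top\hat G^{-1}\Delta$. Hence $\|r\|^2=N\Delta^\top\hat G^{-1}\Delta=O_p(1)$ and $\|r\|_\infty=o_p(1)$. Lemma~\ref{l1} gives $\|a-r\|=o_p(1)$. The first three claims follow, since $2\Phi(a)=\|a\|^2\{1+O(\|a\|_\infty)\}$. For the last, $\PN(r\psi)=\PN(\psi\hat h^\top)\hat G^{-1}\Delta=B\Delta+o_p(N^{-1/2})$, and $|\PN\{(a-r)\psi\}|\le N^{-1/2}\|a-r\|(\PN|\psi|^2)^{1/2}$.\eop

\pf{Theorem~\ref{t2}}
Write $\hat\pi$, $\hat g$ and $\hat C$ for the first fitted model of each kind. In Setting~2, put $\hat C=C$.

\step{The weights}
Put $1+b_i=Nq_i$. Then $b$ minimizes $\Phi$ subject to
\[
\PN(b\hat h_2)=\Delta_2:=-\PN\hat h_2 .
\]
Indeed, this constraint is invariant under rescaling $1+b$, and the best scale has $\PN b=0$. When $\PN b=0$, we have $\sum_iq_i=1$ and $\Phi(b)=-\sum_i\log(Nq_i)$, as in \eqref{e6}.

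When $\pi^{[1]}$ is correct, put $1+a_i=n\hat\pi_ip_i$ for $i\le m$ and $a_i=0$ for $i>m$. The constraint in \eqref{e5} becomes
\[
\PN(a\hat h_1)=\Delta_1:=\PN\{\delta(1-R/\hat\pi)\hat u\}.
\]
One coordinate of $\hat h_1$ is $\delta R$, so the constraint fixes $\sum_{i\le m}a_i$. It does not involve $a_i$ for $i>m$. Hence $a$ minimizes $\Phi$ subject to this constraint.

At $\xi^*$, the summands of $\Delta_1$ and $\Delta_2$ have mean zero and finite variance. By \eqref{e9}, both are $O_p(N^{-1/2})$. So Lemma~\ref{l2} always applies to $b$, and it applies to $a$ when $\pi^{[1]}$ is correct.

\step{Consistency}
If $\pi^{[1]}$ is correct, then $\Psi(\theta)=\PN\{(1+a)(1+b)\hat f_\theta\}$, with $\|a+b+ab\|_\infty=o_p(1)$. By \eqref{e8}, $\Psi(\theta^*)\to Ef=0$, and $\partial\Psi/\partial\theta^\top\to A$ uniformly on balls shrinking to $\theta^*$, in probability.

Otherwise $g^{[1]}$ is correct, and $\Psi(\theta)=\PN\{(1+b)\hat\omega WU_\theta\}$. The constraint in \eqref{e5} includes $\PN(\hat\omega W\hat g)=\PN(\delta W\hat g)$. By \eqref{e8} and $E(U\mid T,\delta,R)=g$,
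\[
\Psi(\theta^*)=\PN\{\hat\omega W(U-\hat g)+\delta W\hat g\}+o_p(1)\to E\{\omega W(U-g)\}+Eg=0 ,
\]
and the derivative converges in the same sense to $A^\dagger$.

Let $H$ be $A$ in the first case and $A^\dagger$ in the second. With probability tending to one, $\theta\mapsto\theta-H^{-1}\Psi(\theta)$ is a contraction of the ball with centre $\theta^*$ and radius $2|H^{-1}\Psi(\theta^*)|$ into itself. Its fixed point is $\hat\theta$, and
\begin{equation}\label{e10}
\hat\theta-\theta^*=-\{H+o_p(1)\}^{-1}\Psi(\theta^*).
\end{equation}
This proves (i).

\step{Efficiency}
The function $f$ is square-integrable, because $S$ and its two augmentation terms are. Lemma~\ref{l2} and \eqref{e9} show that both
\[
|\PN(abf)|\le N^{-1}\|a\|\,\|b\|\max_i|f_i|
\quad\text{and}\quad
\|a+b+ab\|_\infty\,\PN|\hat f_{\theta^*}-f|
\]
are $o_p(N^{-1/2})$. Therefore
\begin{equation}\label{e11}
\Psi(\theta^*)=\PN\hat f_{\theta^*}+\PN(af)+\PN(bf)+o_p(N^{-1/2}).
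\end{equation}
Now $\delta RWg/\pi$ is a subvector of $h_1$, and $f-\delta RWg/\pi\perp h_1$ because $E(U\mid T,\delta,R)=g$. Likewise, $(1-\delta W)C$ is linear in $h_2$, and $f+(1-\delta W)C\perp h_2$ by \eqref{e2}. Lemma~\ref{l2} thus evaluates the two middle terms of \eqref{e11}:
\[
\Psi(\theta^*)=\PN\Bigl\{\hat f_{\theta^*}+\delta W\Bigl(1-\frac R{\hat\pi}\Bigr)\hat g+(1-\delta W)\hat C\Bigr\}+o_p(N^{-1/2}).
\]
The function in braces equals $S$ at $\xi^*$. As $\xi$ varies, its mean is $E\{(\pi/\pi^{[1]}-1)(g-g^{[1]})\}$. This remains zero when the parameters of only one model move, so all its partial derivatives vanish at $\xi^*$. By \eqref{e9}, $\Psi(\theta^*)=\PN S+o_p(N^{-1/2})$, and \eqref{e10} gives (ii).\eop

\pf{Theorem~\ref{t3}}
Change variables as after \eqref{e7}. For fixed $\tau$, the second step is the problem for $b$ above, with $\hat h_2$ replaced by $(1-\delta W,\eta_\tau^\top)^\top$. Call its solution $b_\tau$. The fitted value $\hat\tau$ minimizes
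\[
Q(\tau)=2\Phi(b_\tau)+N_1(\tau-\tilde\tau)^\top\tilde\Sigma_1^{-1}(\tau-\tilde\tau),
\]
where $Q=\infty$ if the constraints are infeasible.

By \eqref{e2} with $D_{\tau^*}$ in place of $U$, we have $\eta\perp1-\delta W$. So the matrix $G$ of Lemma~\ref{l2} is block diagonal, with blocks $E(W-1)$ and $\Omega$. Put $\tau_0=\tau^*+\PN\eta$. For any random $\tau=\tau^*+O_p(N^{-1/2})$, \eqref{e9} gives $-\PN\eta_\tau=\tau-\tau_0+o_p(N^{-1/2})$. Lemma~\ref{l2} then gives
\[
Q(\tau)=\kappa_N+N(\tau-\tau_0)^\top\Omega^{-1}(\tau-\tau_0)+N(\tau-\tilde\tau)^\top\Sigma^{-1}(\tau-\tilde\tau)+o_p(1),
\]
where $\kappa_N=O_p(1)$ does not depend on $\tau$.

Since $\Phi\ge0$ and $Q(\hat\tau)\le Q(\tau^*)=O_p(1)$, the penalty forces $\hat\tau=\tau^*+O_p(N^{-1/2})$. The displayed quadratic is minimized at $\check\tau=\tau_0+\Omega(\Omega+\Sigma)^{-1}(\tilde\tau-\tau_0)$. The inequality $Q(\hat\tau)\le Q(\check\tau)$ now yields $\hat\tau=\check\tau+o_p(N^{-1/2})$.

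Lemma~\ref{l2} applies to $b=b_{\hat\tau}$, so the proof of Theorem~\ref{t2} carries over with one change. The projection of $f$ on $h_2$ gains the term $E(f\eta^\top)\Omega^{-1}\eta$. Moreover, $E(f\eta^\top)=E(S\eta^\top)$, since both augmentation terms are orthogonal to $\eta$. Consequently,
\[
\Psi(\theta^*)=\PN S+E(S\eta^\top)\Omega^{-1}(\check\tau-\tau_0)+o_p(N^{-1/2}),
\]
and \eqref{e10} gives $\hat\theta-\theta^*=\PN\varphi+M(\tilde\tau-\tau_0)+o_p(N^{-1/2})$. This is the stated expansion. The central limit theorem and Condition~\ref{c2} give the variance \eqref{e4}.\eop

\pf{Proposition~\ref{p1}}
(i) Profiling can only decrease $\Phi(a)$ and $\Phi(b)$, so both remain $O_p(1)$. Hence $\|a\|_\infty$ and $\|b\|_\infty$ are $O_p(1)$, and only $O_p(1)$ entries of $a$ or $b$ exceed any fixed positive threshold in absolute value. For integrable $F\ge0$, we have $\max_iF_i=o_p(N)$, and so $\PN(|a+b+ab|F)=o_p(1)$. This is all that the consistency argument needs from the weights.

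For (ii) and (iii), omit $Z$. Let $X$ be uniform on $\{0,1\}$, $W$ uniform on $\{2,4\}$ and $e$ standard normal, all independent. Put $Y=X+W+e$, $\pi=W/5$ and $U_\theta=Y-\theta$ with $\theta\in\mathbb R$. Then $\theta^*=7/2$, $g=X+W-7/2$ and, in Setting~1, $C=X$.

Take $J=K=L=1$. Use the correct linear models $\hat g_\theta=\hat\mu(X,W)-\theta$ and $\hat C_\theta=\hat\nu(X)-\theta$, with root-$N$ consistent coefficients. For both response models below, the coordinates of $u$ are linearly independent on the four values of $T$. Each value has positive probability among respondents. The solution of \eqref{e5} at the preliminary value $\theta^*$, multiplied by $n$, is therefore continuous in $\hat\xi$ and the cell frequencies and has positive limits. Thus (A1)--(A4) hold.

In Setting~1, uniform weights satisfy \eqref{e6} at $\theta=\PN\{(1-\delta W)\hat\nu\}/\PN(1-\delta W)$. The denominator is nonzero with probability tending to one, so profiling gives $b=0$. In Setting~2, $\|b\|_\infty=o_p(1)$ as before.

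(ii) Fit the wrong response model $\operatorname{expit}(\alpha X)$ by maximum likelihood. Its two values tend to $1/2$ and $8/15$. Without the regression constraint, \eqref{e5} is post-stratification on $X$, and $np_i\to15/8$ in both strata. For these weights, the regression constraint reads
\[
\PN\{\delta W(Rnp-1)(\hat\mu-\theta)\}=0 .
\]
The coefficient of $-\theta$ tends to $E(15\pi/8)-1=1/8$, so some $\theta$ satisfies this equation. Profiling therefore returns the post-stratification weights. In both settings, $\hat\theta\to E(\pi Y)/E(\pi)=23/6\ne7/2$.

(iii) In Setting~1, fit the correct response model $\operatorname{expit}(\alpha_0+\alpha_1W)$. Since $W$ takes two values, it is an affine function of $\hat\pi$ with probability tending to one. The feasible set of \eqref{e5} then does not depend on $\theta$, so $a$ is as in Theorem~\ref{t2}, while $b=0$. Dropping $\PN(bf)$ from \eqref{e11} gives
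\[
\hat\theta-\theta^*=\PN\{S-(1-\delta W)C\}+o_p(N^{-1/2}).
\]
By \eqref{e3}, the asymptotic variance exceeds the bound by $E\{(W-1)C^2\}=1$.\eop

\end{document}
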